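\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\PGq}{\operatorname{PG}(2,q)}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\cone}{\mathcal{K}(\mH)}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\onenorm}[1]{\lVert #1 \rVert_1}
\newcommand{\twonorm}[1]{\lVert #1 \rVert_2}
\newcommand{\wps}{w_{\mathrm{p}}}
\newcommand{\defeq}{\triangleq}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}[Definition]{Example}
\newtheorem{Remark}[Definition]{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}

\begin{document}

\title{On the Four-Thirds Bound for Pseudo-Codewords \\
       with Components $0$, $1$, $2$ in Projective Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vontobel and Smarandache proved that a pseudo-codeword of the Tanner graph
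  of $\PGq$ has AWGNC pseudo-weight at least $\frac43(q+2)$ if it consists of
  zeros, at least $q+2$ ones, and at least one two. We prove this by one count
  and one substitution, with no auxiliary inequality and no optimization. By a
  separate argument, we then show that ``at least $q+2$ ones'' can be replaced
  by ``at least one one.''
\end{abstract}

\section{Introduction}

The codes considered here are the type-I PG-LDPC codes of~\cite{KLF}. For
$q = 2^s$, $s \geq 1$, let $\mH$ be the incidence matrix of the projective
plane $\PGq$, with a column for each of the $n = q^2+q+1$ points and a row for
each line. The binary code with parity-check matrix $\mH$ has minimum Hamming
distance
\begin{align*}
  d \defeq q+2 .
\end{align*}
Our lower bounds use only two properties of the plane: every point is on $q+1$
lines, and two distinct points are on exactly one common line. They therefore
hold in any projective plane of order $q$.

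Under linear programming decoding, the performance of the code is governed by
the following cone.

\begin{Definition}[\cite{KV,FWK}]
  The \emph{fundamental cone} $\cone$ consists of all
  $\vomega \in \mathbb{R}^n$ with non-negative components such that
  \begin{align}
    \sum_{i' \in L \setminus \{i\}} \omega_{i'} \geq \omega_i
    \qquad \text{for every line $L$ and every point $i \in L$.}
    \label{eq:cone}
  \end{align}
  Its elements are the \emph{pseudo-codewords}.
\end{Definition}

\begin{Definition}[\cite{FKKR,VS}]
  For the additive white Gaussian noise channel (AWGNC), a non-zero
  pseudo-codeword has \emph{pseudo-weight}
  $\wps(\vomega) \defeq \onenorm{\vomega}^2 / \twonorm{\vomega}^2$. We write
  $t_\ell$ for the number of points $i$ with $\omega_i = \ell$. These numbers
  form the \emph{type} of $\vomega$.
\end{Definition}

The main result of Vontobel and Smarandache~\cite[Th.~8]{VS} says that
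$\wps(\vomega) \geq \frac43 d$ for every pseudo-codeword with components in
$\{0,1,2\}$, $t_1 \geq d$, and $t_2 \geq 1$; see
also~\cite[Sec.~7.2]{SV}. We know of two earlier proofs. Both count along the
lines through a point to get $\onenorm{\vomega} \geq 2d$, and both then pass
through an auxiliary lower bound on the pseudo-weight.
\begin{itemize}
\item In~\cite{VS}, this is the family of inequalities
  $\wps(\vomega) \geq (2\eta\onenorm{\vomega} - \twonorm{\vomega}^2)/\eta^2$.
  It is rewritten in terms of the type, $t_2$ and $t_1$ are eliminated, and
  the result is maximized over $\eta$.
\item Smarandache and Wauer~\cite[Lemma~3.10 and Cor.~3.11]{SW} first bound
  the size of the support. They then apply the Kantorovich-type inequality
  $\wps(\vomega) \geq \frac89 |\supp(\vomega)|$, which they obtain by
  minimizing the pseudo-weight for a given support size.
\end{itemize}
We keep the count, which is due to these authors, and show that the second
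stage is not needed. Once both norms are written in terms of the slack
$\onenorm{\vomega} - 2d$, the bound can be read off from the definition of
$\wps$.

Sec.~\ref{sec:bound} contains this proof. Sec.~\ref{sec:support}, on which the
proof does not depend, weakens the assumption on $t_1$.
Sec.~\ref{sec:conclusions} says what is left unresolved.

\section{The Bound on the AWGNC Pseudo-Weight}
\label{sec:bound}

\begin{Theorem}[{\cite[Th.~8]{VS}}]
  \label{th:main}
  If $\vomega \in \cone$ has all its components in $\{0,1,2\}$, with
  $t_1 \geq q+2$ and $t_2 \geq 1$, then
  \begin{align*}
    \wps(\vomega) \geq \frac43 (q+2).
  \end{align*}
\end{Theorem}

\begin{proof}
  Take a point of value $2$. The $q+1$ lines through it partition the other
  points, and by~\eqref{eq:cone} each part has total value at least $2$. Thus
  $\onenorm{\vomega} = 2d + e$ with $e \geq 0$. Then
  $\twonorm{\vomega}^2 = t_1 + 4t_2 = 2\onenorm{\vomega} - t_1 \leq 3d + 2e$,
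  and so
  \[
    \wps(\vomega)
      \;\geq\; \frac{(2d+e)^2}{3d+2e}
      \;\geq\; \frac{4d^2+4de}{3d+3e}
      \;=\; \frac43\, d . \qedhere
  \]
\end{proof}

The proof also shows when the bound is attained: exactly when $e = 0$ and
$t_1 = d$, i.e., when $(t_1,t_2) = (d, d/2)$.

\begin{Example}[{cf.~\cite[Ex.~9]{VS}}]
  \label{ex:tight}
  For $q = 2$, the complements of two distinct lines support codewords of
  weight $4$ and have two points in common. The real sum of these codewords is
  a pseudo-codeword with $(t_1,t_2) = (4,2)$ and pseudo-weight $16/3$. Hence
  the constant $\frac43$ cannot be increased.
\end{Example}

\begin{Remark}
  The same substitution handles larger components. Let $\vomega \in \cone$
  have largest component $m \geq 2$ and at least $d$ components in the
  interval $[1,m-1]$, and put $c \defeq m^2-m+1$. Counting from a point of
  value $m$ gives $\onenorm{\vomega} = md+e$ with $e \geq 0$. Moreover,
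  \begin{align*}
    \twonorm{\vomega}^2
      = m\onenorm{\vomega} - \sum_i \omega_i (m-\omega_i)
      \leq m(md+e) - (m-1)d
      = cd + me .
  \end{align*}
  Since $2c - m^2 = (m-1)^2+1 > 0$, we have $2/m \geq m/c$, and therefore
  \begin{align*}
    \wps(\vomega)
      \geq \frac{m^2 d\,(d + 2e/m)}{c\,(d + me/c)}
      \geq \frac{m^2}{m^2-m+1}\,(q+2).
  \end{align*}
  This bound is stated without proof after Th.~8 of~\cite{VS}, for integer
  pseudo-codewords with largest component $m$ and at least $d$ odd components.
  For even $m$, that statement is a special case of the above. For odd $m$ it
  needs a correction, because $m$ times a codeword of weight $d$ has
  pseudo-weight only $d$. By the above, it suffices to count only the odd
  components smaller than $m$.
\end{Remark}

\section{The Support of Pseudo-Codewords}
\label{sec:support}

Vontobel and Smarandache asked whether their assumption on $t_1$ can be relaxed
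while keeping the bound. A weaker bound under weaker assumptions appears
in~\cite[Sec.~7.2]{SV}. We show here that $t_1 \geq 1$ is enough for the full
bound.

For this we return to the route of~\cite{SW}, where the following estimate is
proved for components in $\{0,1,2\}$ by using $t_1 \geq d$. We replace that
assumption by a double count. Splitting a support according to the values and
counting secants is a familiar technique for dual codes of planes, see
e.g.~\cite{DV}.

\begin{Theorem}
  \label{th:support}
  If $\vomega \in \cone$ takes at least two distinct non-zero values, then
  $|\supp(\vomega)| \geq \frac32 (q+2)$.
\end{Theorem}

\begin{proof}
  Let $A$ be the set of points where $\vomega$ is largest, and let $B$ be the
  rest of the support. Both sets are non-empty. Put $a \defeq |A|$,
  $b \defeq |B|$, $N \defeq a+b$, and $k \defeq N-d$. For a line $L$, put
  $a_L \defeq |A \cap L|$, $b_L \defeq |B \cap L|$, and
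  $s_L \defeq a_L + b_L$.

  By~\eqref{eq:cone}, no line has $s_L = 1$, and on a line with $s_L = 2$ the
  two non-zero values are equal. Hence $s_L \geq 3$ whenever $L$ meets both
  $A$ and $B$. Also, every point $i$ of the support satisfies
  \begin{align}
    \sum_{L \ni i} (s_L - 2) = (N-1) - (q+1) = k .
    \label{eq:excess}
  \end{align}

  First, fix $i \in B$. Every line $L$ through $i$ has
  $a_L \leq 2(s_L-2)$, since either $a_L = 0$ and $s_L \geq 2$, or
  $a_L \leq s_L - 1$ and $s_L \geq 3$. Summing over these lines gives
  $a \leq 2k$. In the same way $b \leq 2k$. In particular, $k > 0$.

  Second, every line satisfies $3 a_L b_L \leq 2 s_L (s_L-2)$. Indeed, for
  $s_L \in \{0,2\}$ both sides vanish, for $s_L = 3$ we have
  $a_L b_L \leq 2$, and for $s_L \geq 4$ we have
  $3 a_L b_L \leq s_L^2 \leq 2 s_L (s_L-2)$. Now $\sum_L a_L b_L = ab$,
  because two points determine one line, and summing~\eqref{eq:excess} over
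  the support gives $\sum_L s_L(s_L-2) = Nk$. Hence $3ab \leq 2Nk$.

  Together, these estimates yield
  \begin{align*}
    0 \leq (2k-a)(2k-b) = 4k^2 - 2kN + ab \leq \tfrac43\, k\,(3k-N).
  \end{align*}
  Thus $N \leq 3k = 3N - 3d$, which is the claim.
\end{proof}

\begin{Corollary}
  \label{cor:strong}
  If $\vomega \in \cone$ has all its components in $\{0,1,2\}$, with
  $t_1 \geq 1$ and $t_2 \geq 1$, then $\wps(\vomega) \geq \frac43 (q+2)$.
\end{Corollary}

\begin{proof}
  The identity
  \begin{align*}
    9(t_1+2t_2)^2 - 8(t_1+t_2)(t_1+4t_2) = (t_1-2t_2)^2
  \end{align*}
  gives the inequality $\wps(\vomega) \geq \frac89 (t_1+t_2)$ of~\cite{SW},
  and $t_1+t_2 \geq \frac32(q+2)$ by Th.~\ref{th:support}.
\end{proof}

\begin{Example}
  Let $q = 2$. Give the points of one line the values $1,1,0$, and give the
  remaining four points the value $2$. Every other line carries the values
  $2,2,1$ or $2,2,0$, so this is a pseudo-codeword. As $t_1 = 2 < d$, it is
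  covered by Cor.~\ref{cor:strong} but not by Th.~\ref{th:main}. Its
  pseudo-weight is $50/9$, against the bound $48/9$. Its support has size $6$
  and so attains the bound of Th.~\ref{th:support}.
\end{Example}

\section{Conclusions}
\label{sec:conclusions}

The theorem of Vontobel and Smarandache follows directly from the definition of
the pseudo-weight and a count along the lines through one point. With a further
double count, the same bound extends to all pseudo-codewords with components in
$\{0,1,2\}$ in which both $1$ and $2$ occur.

This answers only part of their question about $t_1$. We have not treated the
case $t_1 = 0$ that they single out, where $\vomega$ is constant on its support
without being a multiple of a codeword. Nor do we prove the bound
$\frac43(q+2)$ for non-codeword minimal pseudo-codewords with arbitrary
components.

\end{document}
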